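# A convex polynomial on which Newton's method with line search converges to a nonstationary point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone line search of Yu and Pu was designed to remove the upper bound on the length of the search direction, and their Newton algorithm keeps only a sufficient descent test. We show that this algorithm can fail on a convex polynomial. For every $n\ge3$ and all values of the parameters, we construct a coercive polynomial on $R^n$ whose Hessian is positive definite except at one point. This point is not stationary, and the Newton iterates converge to it from suitable starting points. The failure occurs with monotone, averaged and max-type Armijo backtracking, and with exact line search. Adding $\mu\|x\|^2/2$ gives a lower bound of order $\mu^{-1/2}$ on the worst-case number of iterations. Three variables are necessary: for $n\le2$ the method converges on every convex real analytic function with bounded level sets, if the search is exact, monotone Armijo, or that of Yu and Pu.

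*MSC:* 65K05; 90C25; 90C30

*Keywords:* Unconstrained optimization; Newton's method; Nonmonotone line search; Convex polynomial; Global convergence

## 1. Introduction

We study line search methods for the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is twice continuously differentiable. We write $f_k,g_k,H_k$ for the value, gradient and Hessian of $f$ at $x_k$, and $s_k=x_{k+1}-x_k=\alpha_kd_k$ for the step.

Given $\gamma,\sigma\in(0,1)$, Armijo backtracking takes for $\alpha_k$ the first of the numbers $\alpha=1,\sigma,\sigma^2,\dots$ such that

$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^{\rm T}d_k. \tag{2}$$

The reference value $R_k=f_k$ gives the monotone rule. Grippo et al. [7] let $R_k$ be the largest of several recent function values. They proved convergence for directions that satisfy

$$g_k^{\rm T}d_k\le-c_0\|g_k\|^2 \tag{3}$$

and

$$\|d_k\|\le c_1\|g_k\|. \tag{4}$$

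Condition (4) also appears in the more general theory of Sun et al. [14].

Yu and Pu [16], following an idea of Ulbrich [15], proposed the reference value

$$\max\Big\{f_k,\ \sum_{i=0}^{m(k)-1}\lambda_{ki}f_{k-i}\Big\},\qquad \lambda_{ki}\ge\lambda>0,\quad \sum_i\lambda_{ki}=1, \tag{5}$$

where $m(k)=\min\{k+1,M\}$. With this value they obtained $g_k\to0$ without (4). Their theorem assumes the angle condition

$$t_k:=-g_k^{\rm T}d_k/\|d_k\|\ge\omega(\|g_k\|), \tag{6}$$

where $\omega$ is a forcing function. Their Newton algorithm [16, Algorithm model 1] tests only (3), so the theorem does not cover it. We ask whether the theory extends to this algorithm when $f$ is as well behaved as a convex polynomial.

Byrd et al. [3] studied the convergence of Newton iterates to singular nonstationary points and gave conditions that exclude it. Mascarenhas [12,13] constructed failures of line search methods. In [13] the Newton iterates satisfy the Wolfe conditions, have positive definite Hessians, and converge to a nonstationary point. The closest earlier work is that of Jarre and Toint [8], who obtained this behavior for strictly convex $C^2$ functions, with Wolfe steps and with exact line search. Bolte and Pauwels [2] gave planar convex counterexamples of any finite order of smoothness for several methods, including the Newton flow. For quasi-Newton methods, see the nonconvex polynomial of Dai [5] and the recent counterexamples [6,9].

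To our knowledge, convergence of Newton's method to a nonstationary point under these line searches has not been shown for any convex analytic function. The positive results for analytic and related functions do not settle the question, because they assume an angle condition or a relative error bound [1,10].

We prove three results.

* For $n\ge3$ and any parameters, there is a coercive, strictly convex polynomial on which the method converges to a nonstationary point from suitable starting points (Theorem 1 and Corollary 1). Degree 18 suffices for exact line search and for the parameters used in [16].
* On the strongly convex polynomials obtained by adding $\mu\|x\|^2/2$ to the example in $R^3$, the gradient stays large for at least a constant times $\mu^{-1/2}$ iterations. This holds on an open set of starting points that depends on $\mu$ (Theorem 2).
* For $n\le2$ the method converges on every convex analytic function with bounded level sets, if it uses exact search, monotone backtracking, or backtracking with (5) (Theorem 3).

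As in [8,13], our iterates approach a point with a singular Hessian along steps almost orthogonal to the gradient. A polynomial, however, cannot be adjusted separately at each iterate. We make the iterates jump between two parabolas along the rulings of the surface $z=uw$. The twist of this surface cancels a mixed second derivative that would otherwise send them away.

Section 2 states the algorithm and defines the polynomials. Section 3 proves the failure and the lower bound, Section 4 treats the plane, and Section 5 concludes.

## 2. The algorithm and a family of convex polynomials

All objective functions below are convex and coercive.

**Algorithm model 1**

*Data:* $x_0\in R^n$, constants $\gamma,\sigma\in(0,1)$ and $c_0>0$, an integer $M\ge1$, and one of the line searches (B), (E).

*Step 1:* If $g_k=0$, stop. If $H_k$ is nonsingular and $g_k^{\rm T}H_k^{-1}g_k\ge c_0\|g_k\|^2$, put $d_k=-H_k^{-1}g_k$. Otherwise put $d_k=-g_k$.

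*Step 2:* In case (E), let $\alpha_k$ minimize $f(x_k+\alpha d_k)$. In case (B), find $\alpha_k$ by backtracking on (2), with any reference value such that

$$f_k\le R_k\le U_k:=\max_{0\le i<m(k)}f_{k-i}. \tag{7}$$

*Step 3:* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

For convex $f$, the Newton algorithm of [16] with zero stopping tolerance is an instance of (B). It uses (5) on Newton steps and $R_k=f_k$ on gradient steps, and its reversal of ascent directions never occurs. We write $T=1/\sigma$ throughout.

Fix an integer $j\ge0$ and put $N=2j+8$. Define

$$Q(u,w)=\kappa u^j(u^2-w^2),\qquad P(u,w)=\int_0^uQ(v,w)^2\,dv,\qquad \Phi(u,w)=\int_0^uP(v,w)\,dv,$$

where $\kappa>0$ is chosen so that $P(1,1)=1/2$. The polynomial $P$ is homogeneous of degree $N-3$ and odd in $u$. The polynomial $\Phi$ is homogeneous of degree $N-2$ and even in $u$. Hence the function

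$$\psi(\tau)=\Phi(2\tau-1,1)-\Phi(1,1)$$

satisfies

$$\psi(0)=\psi(1)=0,\qquad \psi'(0)=-1,\qquad \psi'(1)=1. \tag{8}$$

For $x=(u,w,z)\in R^3$ we use $r=z-uw$ as a third coordinate. Let

$$F(u,w,r)=w+\tfrac12w^2+\big(\tfrac12+u^2\big)r^2+w^2\Phi(u,w)+(N-1)\,r\,w\,P(u,w) \tag{9}$$

and $\hat F(x)=F(u,w,z-uw)$. Our objective functions are

$$p_\mu(x)=\hat F(x)+L\|x\|^{2N+2}+\tfrac{\mu}{2}\|x\|^2,\qquad \mu\ge0. \tag{10}$$

They are invariant under $(u,w,z)\mapsto(-u,w,-z)$.

For a vector $s=(s_u,s_w,s_z)$ at $x$, put $s_r=s_z-ws_u-us_w$. Let $J$ be the invertible matrix with $Js=(s_u,s_w,s_r)$. Along a straight line,

$$r(x+\tau s)=r(x)+\tau s_r-\tau^2s_us_w. \tag{11}$$

Differentiating $\hat F(x+\tau s)$ twice gives

$$\nabla\hat F=J^{\rm T}\nabla F,\qquad \nabla^2\hat F=J^{\rm T}GJ. \tag{12}$$

Here the symmetric matrix $G$ equals $\nabla^2F$, except that its $uw$ entry is $F_{uw}-F_r$.

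Put $q=wQ$. Direct differentiation and Euler's identity $uQ^2+wP_w=(N-3)P$ give

$$\begin{aligned}
F_u&=2ur^2+w^2P+(N-1)rQq,\\
F_r&=(1+2u^2)r+(N-1)wP,\\
G_{uu}&=2r^2+q^2+2(N-1)Q_u\,rq,\\
G_{uw}&=-r\big[1+2u^2-(N-1)(wQ^2)_w\big]-uQq,\\
G_{ur}&=4ur+(N-1)Qq,\\
G_{wr}&=(N-1)(wP)_w.
\end{aligned} \tag{13}$$

The entries $G_{ww}$ and $G_{rr}$ are polynomials equal to $1$ at the origin. The term $(N-1)wP$ occurs in both $F_{uw}$ and $F_r$, and it cancels in $G_{uw}$. This is the purpose of the last term of (9).

**Lemma 1.** *For all sufficiently large $L$, the polynomial $p_0$ is coercive and $\nabla^2p_0(x)$ is positive definite for every $x\ne0$. Moreover,*

$$\nabla p_0(0)=(0,1,0)^{\rm T},\qquad \nabla^2p_0(0)={\rm diag}(0,1,1).$$

**Proof.** As $x\to0$, the $(w,r)$ block of $G$ is $I+O(\|x\|)$. By (13),

$$G_{uu}=2r^2+q^2+O(\|x\|)(r^2+q^2),\qquad (G_{uw},G_{ur})=(-r,0)+O(\|x\|)(|r|+|q|).$$

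The Schur complement of that block is therefore $(1+O(\|x\|))(r^2+q^2)$. Thus $\nabla^2\hat F$ is positive semidefinite on a ball about the origin.

Since $\hat F$ has degree $N$, there is a constant $C$ such that $\|\nabla^2\hat F(x)\|\le C\|x\|^{2N}$ outside this ball. The Hessian of $\|x\|^{2N+2}$ is at least $(2N+2)\|x\|^{2N}I$. So any $L>C$ gives positive definiteness for all $x\neq0$. The other assertions follow directly from (9) and (10). □

From now on $L$ is fixed as in Lemma 1. Then $p_0$ is strictly convex, and its Hessian at its unique minimizer is positive definite.

## 3. Convergence to a nonstationary point

For $w>0$, let $X_\pm(w,\xi,\rho)$ be the point with second coordinate $w$ and

$$u=\pm(w+\xi w^{j+5}),\qquad r=\rho w^{N-1}.$$

For bounded $\xi$ and $\rho$, these points are close to the parabolas $(\pm w,w,\pm w^2)$. We construct the iterates backward in time. The next lemma shows that a point near one parabola is reached by a Newton step from a point near the other.

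**Lemma 2.** *Let $0<a_1<a_2$ and $\Xi=\sqrt{a_2}/\kappa$. Let $\eta>0$ be so small that*

$$\frac a4\le \frac a2+a\rho-2\rho^2-2\nu\le a\qquad\text{for } a\in[a_1,a_2],\ |\rho|\le2\eta,\ 0\le\nu\le\eta. \tag{14}$$

*Then the following holds for all sufficiently small $\varepsilon>0$. Let $f=p_\mu$ with $0\le\mu\le\eta\varepsilon^{2N-2}$, let $a\in[a_1,a_2]$, and let $x'=X_\mp(\varepsilon,\xi',\rho')$ with $0\le\xi'\le\Xi$ and $|\rho'|\le2\eta$. There is a point*

$$x=X_\pm(\varepsilon+h\varepsilon^N,\xi,\rho),\qquad 0\le\xi\le\Xi,$$

*depending continuously on $a$, such that*

$$s:=x'-x=-a\varepsilon^N\,\nabla^2f(x)^{-1}\nabla f(x), \tag{15}$$

$$h=a\pm2\rho'+O(\varepsilon),\qquad \rho=\rho'+\varepsilon^2(\pm2h-8\rho')+O(\varepsilon^3). \tag{16}$$

*Furthermore, for $0\le\tau\le T$,*

$$\begin{aligned}
f(x+\tau s)-f(x)&=\varepsilon^N\big(\psi(\tau)-h\tau+O(\varepsilon)\big),\\
\nabla f(x+\tau s)^{\rm T}s&=\varepsilon^N\big(\psi'(\tau)-h+O(\varepsilon)\big).
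\end{aligned} \tag{17}$$

*The threshold for $\varepsilon$ and the constants in the $O$-terms are uniform in $\mu,a,\xi',\rho',\tau$.*

**Proof.** The symmetry of $p_\mu$ exchanges $X_+(w,\xi,\rho)$ and $X_-(w,\xi,-\rho)$, so it is enough to treat the upper signs. Write

$$\mu=\nu\varepsilon^{2N-2},\qquad \rho=\rho'+\zeta\varepsilon^2.$$

The unknowns are $(h,\zeta,\xi)$, and the parameters $(a,\xi',\rho',\nu)$ range over a compact set. In the expansions below, $O(\varepsilon^i)$ stands for $\varepsilon^i$ times a polynomial in $\varepsilon$, the unknowns and the parameters.

By (11), $s_r=r(x')-r(x)+s_us_w$. Therefore

$$s_u=-2\varepsilon+O(\varepsilon^2),\qquad s_w=-h\varepsilon^N,\qquad s_r=(2h-\zeta)\varepsilon^{N+1}+O(\varepsilon^{N+2}).$$

At the point $x$ we have

$$r=\rho'\varepsilon^{N-1}+O(\varepsilon^N),\qquad q=2\kappa\xi\varepsilon^{N-1}+O(\varepsilon^N),\qquad Q=O(\varepsilon^{N-2}).$$

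Substitution in (13) gives

$$\begin{aligned}
&F_u=\tfrac12\varepsilon^{N-1}+O(\varepsilon^N),\qquad F_w=1+O(\varepsilon),\qquad F_r=O(\varepsilon^{N-2}),\\
&G_{uu}=(2\rho'^2+4\kappa^2\xi^2)\varepsilon^{2N-2}+O(\varepsilon^{2N-1}),\\
&G_{uw}=-\rho'\varepsilon^{N-1}+O(\varepsilon^N),\qquad G_{ur}=4\rho'\varepsilon^N+O(\varepsilon^{N+1}),\\
&G_{ww}=1+O(\varepsilon),\qquad G_{rr}=1+O(\varepsilon),\qquad G_{wr}=O(\varepsilon^{N-3}).
\end{aligned}$$

The matrix $J^{-1}$ has polynomial entries and equals $I+O(\varepsilon)$. So the last two terms of (10) add $O(\varepsilon^{2N-1})$ to $\nabla F$ and $\nu\varepsilon^{2N-2}I+O(\varepsilon^{2N-1})$ to $G$ in (12). With these additions, (15) reads

$$G\,Js+a\varepsilon^N\nabla F=0.$$

Divide the $w$, $r$ and $u$ components of this equation by $\varepsilon^N$, $\varepsilon^{N+1}$ and $\varepsilon^{2N-1}$, respectively. Since $N\ge8$, we obtain the polynomial system

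$$\begin{aligned}
2\rho'-h+a+O(\varepsilon)&=0,\\
-8\rho'+2h-\zeta+O(\varepsilon)&=0,\\
-4\rho'^2-8\kappa^2\xi^2-2\nu+\rho'h+a/2+O(\varepsilon)&=0.
\end{aligned}$$

At $\varepsilon=0$ it has the solution

$$h=a+2\rho',\qquad \zeta=2h-8\rho',\qquad 8\kappa^2\xi^2=a/2+a\rho'-2\rho'^2-2\nu,\quad \xi>0.$$

By (14), this value of $\xi$ stays in a compact subset of $(0,\Xi)$. The Jacobian with respect to $(h,\zeta,\xi)$ is triangular with diagonal entries $-1,-1,-16\kappa^2\xi$, so its inverse is uniformly bounded. For small $\varepsilon$, the implicit function theorem gives a solution that is continuous in the parameters and differs from the one above by $O(\varepsilon)$, uniformly on the parameter set. This proves (15) and (16).

The point $x+\tau s$ has coordinates

$$u=(1-2\tau)\varepsilon+O(\varepsilon^2),\qquad w=\varepsilon+(1-\tau)h\varepsilon^N,\qquad r=O(\varepsilon^{N-1}).$$

Between $x$ and $x+\tau s$, the terms $w+w^2/2$ change by $-h\tau\varepsilon^N+O(\varepsilon^{N+1})$, and $w^2\Phi$ changes by $\psi(\tau)\varepsilon^N+O(\varepsilon^{N+1})$. All other terms of $f$ are $O(\varepsilon^{2N-3})$. This gives the first line of (17). The remainder is also a polynomial in $\tau$, so differentiation gives the second line. □

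For backtracking we need the following condition on $j$ and the parameters:

$$\psi(T)>\gamma T(T-1)+(M-1)\frac{\gamma T}{1-\gamma}. \tag{18}$$

The proof of Corollary 1 shows that it holds for all large $j$.

**Lemma 3.** *Assume that (E) is used, or that (B) is used and (18) holds. There are positive constants $\eta,\Xi,h_-,h_+,c_2,\delta_0$ with the following property. Let $0<2\varepsilon_*<\delta\le\delta_0$, and let $f=p_\mu$ with $0\le\mu\le\eta\varepsilon_*^{2N-2}$. Then there are points $x_0,\dots,x_K$, with $\delta/2\le w_0\le\delta$ and $w_K=\varepsilon_*$, such that:*

(a) *$x_k=X_\pm(w_k,\xi_k,\rho_k)$ with sign $(-1)^k$, $0\le\xi_k\le\Xi$ and $|\rho_k|\le2\eta$.*

(b) *$s_k=-\alpha_kH_k^{-1}g_k$, and both $\alpha_k$ and $w_k-w_{k+1}$ lie in $[h_-w_{k+1}^N,\ h_+w_{k+1}^N]$.*

(c) *In case (E), $g_{k+1}^{\rm T}s_k=0$. In case (B), $\alpha_k\in\{\sigma,\sigma^2,\dots\}$ and*

$$\begin{aligned}
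f_{k+1}&\le f_k+\gamma g_k^{\rm T}s_k-c_2w_{k+1}^N,\\
f(x_k+Ts_k)&\ge U_k+\gamma Tg_k^{\rm T}s_k+c_2w_{k+1}^N.
\end{aligned} \tag{19}$$

**Proof.** We first choose the constants. In case (E), take $[a_1,a_2]=[h_-,h_+]=[1/2,2]$, and take $\eta\le1/16$ satisfying (14).

In case (B), condition (18) allows us to choose $A$ slightly larger than $\gamma/(1-\gamma)$ so that

$$(1-\gamma)h_->\gamma,\qquad \psi(T)+\gamma T>\big((1-\gamma)T+M-1\big)h_+ \tag{20}$$

hold for $h_-=A$ and $h_+=TA$. Put $[a_1,a_2]=[A/2,2TA]$. Choose $\eta$ so small that (14) holds and (20) remains true for

$$h_-=A-5\eta,\qquad h_+=TA+5\eta.$$

In both cases $\Xi$ is as in Lemma 2, and $\delta_0$ is taken small enough for the estimates below.

Consider a point $X_+(\varepsilon,\xi'',\rho'')$ with $\varepsilon<\delta/2$, $0\le\xi''\le\Xi$ and $|\rho''|\le\eta$. We apply Lemma 2 twice. The first application gives a predecessor $X_-(\varepsilon_1,\xi',\rho')$ with $\varepsilon_1=\varepsilon+O(\varepsilon^N)$ and $\rho'=\rho''+O(\varepsilon^2)$. In particular $|\rho'|\le2\eta$. The second gives a predecessor $X_+(\varepsilon_2,\xi,\rho)$ of that point. If $h_1,h_2$ are the two values of $h$, then (16) yields

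$$\rho=\rho''+\varepsilon^2\big(2(h_2-h_1)-16\rho''\big)+O(\varepsilon^3). \tag{21}$$

The step lengths are chosen as follows.

*Case (E).* By (8), (16) and (17), the derivative at the end of a step is $\varepsilon^N(1-h+O(\varepsilon))$. It is positive for $a=1/2$ and negative for $a=2$. In each application we choose $a$ so that it vanishes. Then $h_1$ and $h_2$ equal $1+O(\varepsilon)$, and (21) becomes

$$\rho=(1-16\varepsilon^2)\rho''+O(\varepsilon^3).$$

*Case (B).* Choose a power $\alpha$ of $\sigma$ in $[A\varepsilon^N,TA\varepsilon^N]$ and use it for both steps. The two values $a=\alpha/\varepsilon^N$ and $a=\alpha/\varepsilon_1^N$ differ by $O(\varepsilon)$. By (16), these values and $h_1,h_2$ lie in $[h_-,h_+]$, and $h_2-h_1=4\rho''+O(\varepsilon)$. So (21) becomes

$$\rho=(1-8\varepsilon^2)\rho''+O(\varepsilon^3).$$

In both cases $|\rho|\le(1-8\varepsilon^2)\eta+O(\varepsilon^3)\le\eta$. Also $w$ increases, so the bound on $\mu$ in Lemma 2 remains valid and the double step can be repeated.

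Start from $X_+(\varepsilon_*,0,0)$ and repeat the double step until $w\ge\delta/2$. This takes finitely many steps, because each step increases $w$ by at least $h_-\varepsilon_*^N$. The final value of $w$ is at most $\delta$. Numbering the points in reverse order gives (a), (b), and all of (c) except (19).

To prove (19), put $\varepsilon=w_{k+1}$ and $h=(w_k-w_{k+1})/\varepsilon^N$. By (8) and (17),

$$\begin{aligned}
f_{k+1}-f_k-\gamma g_k^{\rm T}s_k&=\varepsilon^N\big(\gamma-(1-\gamma)h+O(\varepsilon)\big),\\
f(x_k+Ts_k)-f_k-\gamma Tg_k^{\rm T}s_k&=\varepsilon^N\big(\psi(T)+\gamma T-(1-\gamma)Th+O(\varepsilon)\big).
\end{aligned}$$

The first line and (20) give the first inequality of (19). In particular, the values $f_k$ decrease. Thus $U_k-f_k$ is the sum of at most $M-1$ preceding decreases. Since $w_{k-i}=\varepsilon(1+O(\varepsilon))$ for $0\le i<m(k)$, (17) gives

$$U_k-f_k\le\varepsilon^N\big((M-1)h_++O(\varepsilon)\big).$$

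The second line and (20) now give the second inequality of (19). □

**Theorem 1.** *Let $c_0<1/2$. Assume that (E) is used, or that (B) is used and (18) holds. Then there are starting points, arbitrarily close to the origin, from which Algorithm model 1 applied to $p_0$ takes infinitely many steps, all of them Newton steps with $H_k$ positive definite, and*

$$x_k\to0,\qquad \|g_k\|\to1.$$

*Moreover, $\|x_k\|=\Theta(k^{-1/(N-1)})$ and $\|d_k\|=\Theta(k)$. In case (B), the same sequence is generated for every choice of reference values satisfying (7).*

**Proof.** Fix a small $\delta\le\delta_0$. We first check that any finite or infinite sequence with (a)–(c) and $w_0\le\delta$ is generated by the algorithm.

By (a) and Lemma 1, $H_k$ is positive definite, $\|H_k\|\le2$ and $\|g_k\|>1/2$. Hence

$$g_k^{\rm T}H_k^{-1}g_k\ge\tfrac12\|g_k\|^2>c_0\|g_k\|^2,$$

and Step 1 selects the Newton direction. In case (E), strict convexity and (c) show that $\alpha_k$ is the exact step length.

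In case (B), the first inequality of (19) shows that $\alpha_k$ passes the test (2). The convex function

$$\tau\mapsto f(x_k+\tau s_k)-\gamma\tau g_k^{\rm T}s_k-U_k$$

is nonpositive at $0$ and positive at $T$, so it is positive for all $\tau\ge T$. All earlier trial steps are therefore rejected, and backtracking returns $\alpha_k$.

Now apply Lemma 3 with $\mu=0$ and a sequence of values $\varepsilon_*\to0$. By (b), $w_{k+1}\ge w_k/2$. So the lengths $K$ tend to infinity, and

$$2^{-k-1}\delta\le w_k\le\delta.$$

For each fixed $k$, the data $(w_k,\xi_k,\rho_k,\alpha_k)$ thus lie in a compact set on which $w_k$ and $\alpha_k$ are positive. Along a diagonal subsequence they converge for every $k$. Conditions (a)–(c) pass to the limit, because the Newton direction is continuous away from the origin and the powers of $\sigma$ have no positive accumulation point. The limit is an infinite run of the algorithm.

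By (b), the differences $w_{k+1}^{1-N}-w_k^{1-N}$ lie between two positive constants. Hence $w_k=\Theta(k^{-1/(N-1)})$. By (a), $\|x_k\|$ and $\|s_k\|$ are both $\Theta(w_k)$. It follows that $x_k\to0$, that $g_k\to(0,1,0)^{\rm T}$, and that

$$\|d_k\|=\|s_k\|/\alpha_k=\Theta(w_k^{1-N})=\Theta(k).\qquad\square$$

**Corollary 1.** *Let $n\ge3$, $\gamma,\sigma\in(0,1)$, $c_0>0$ and $M\ge1$. There is a coercive polynomial on $R^n$, with positive definite Hessian at all points but one, on which Algorithm model 1 converges to a nonstationary point from suitable starting points. This holds with either line search. Degree 18 suffices in each of the following cases:*

(i) *exact line search;*

(ii) *monotone backtracking with any $\sigma$ and any $\gamma<7/8$;*

(iii) *backtracking with $\sigma=1/2$, $\gamma=10^{-3}$ and $M\le6993$.*

**Proof.** The normalization $P(1,1)=1/2$ implies $\kappa^2\ge1/2$. Taylor's formula then gives

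$$\psi(T)\ge\frac12\int_1^{2T-1}(2T-1-v)\,v^{2j}(v^2-1)^2\,dv.$$

The right side tends to infinity with $j$, so (18) holds for large $j$. Theorem 1 now gives the first assertion for $n=3$ and $c_0<1/2$.

For larger $c_0$, multiply the polynomial by a small positive constant. This leaves the Newton directions and the line searches unchanged, and it increases $g^{\rm T}H^{-1}g/\|g\|^2$ as much as we wish.

For $n>3$, add half the sum of the squares of the new variables, and use the norm of $R^n$ in (10). The proof of Lemma 1 still applies. On $R^3\times\{0\}$ the gradient lies in this subspace and the Hessian is block diagonal, so a run in $R^3$ is also a run in $R^n$.

For $j=0$ we have $\kappa^2=15/16$ and, with $r=z-uw$,

$$\begin{aligned}
p_0={}&w+\tfrac12w^2+\big(\tfrac12+u^2\big)r^2+\tfrac1{32}u^2w^2(u^4-5u^2w^2+15w^4)\\
&+\tfrac7{16}\,r\,uw\,(3u^4-10u^2w^2+15w^4)+L(u^2+w^2+z^2)^9.
\end{aligned}$$

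Case (i) needs no further condition. With $b=T(T-1)$, one finds

$$\psi(T)=b(1-b+2b^2)\ge\tfrac78b,$$

which gives (18) in case (ii). In case (iii), (18) reads $14>0.002+2(M-1)/999$, and this holds for $M\le6993$. □

Case (iii) includes all the parameter values tested in [16].

**Remark 1.** The estimates (17) are uniform, so they also hold for the infinite runs of Theorem 1. They give $f_k-f_{k+1}=\Theta(w_k^N)$ and $t_k=\Theta(w_k^{N-1})$. For small $\delta$ we thus have $f_{k+1}\le f_k-t_k^2$ and $\alpha_k\le1$. Every hypothesis of [16, Theorem 1] holds except the angle condition (6). Consequently (6) cannot be replaced there by (3), even if one adds $\|d_k\|=O(k)$. Dai's growth condition [4] is the stronger requirement $\|d_k\|^2=O(k)$, although it is quoted in [16] without the square.

**Remark 2.** In case (E), (17) also gives $(f_k-f_{k+1})/(-g_k^{\rm T}s_k)\to1/2$. A tail of this run therefore satisfies the Goldstein conditions and the strong Wolfe conditions for any sufficient decrease constant below $1/2$.

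The slow phase persists when the singularity of the Hessian is removed.

**Theorem 2.** *Under the assumptions of Theorem 1, there is $c_3>0$ with the following property. For every sufficiently small $\mu>0$, there is a nonempty open set of starting points in the unit ball from which Algorithm model 1 applied to $p_\mu$ gives*

$$\|g_k\|>\tfrac12\qquad\text{for all } k\le c_3\mu^{-1/2}.$$

**Proof.** Fix a small $\delta$ and put $\varepsilon_*=(\mu/\eta)^{1/(2N-2)}$. Let $\mu$ be so small that $4\varepsilon_*\le\delta$, and take the sequence of Lemma 3. As in the proof of Theorem 1, it is generated by the algorithm and satisfies $\|g_k\|>1/2$.

The steps with $w_{k+1}\le2\varepsilon_*$ together decrease $w$ by at least $\varepsilon_*$. Each of them decreases it by at most $h_+(2\varepsilon_*)^N$. Hence

$$K\ge\frac{\varepsilon_*^{1-N}}{2^Nh_+}=\frac{\sqrt\eta}{2^Nh_+}\,\mu^{-1/2}.$$

The finitely many tests in Step 1 and in (B) are decided by strict inequalities, for all reference values allowed by (7). The exact step length is continuous in $x_k$ by strong convexity. Thus $x_0,\dots,x_K$ depend continuously on the starting point in a neighborhood of $x_0$, and the inequalities $\|g_k\|>1/2$ persist there. □

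For $\mu\le1$, the level sets of $p_\mu$ through points of the unit ball lie in one fixed compact set. On this set the eigenvalues of $\nabla^2p_\mu$ lie between $\mu$ and a constant. The lower bound is therefore of the order of the square root of the condition number, with the degree and the dimension fixed.

## 4. Global convergence in the plane

Let $\mathscr L=\{x\mid f(x)\le f(x_0)\}$.

**Assumption 1.** The function $f$ is convex and real analytic on $R^n$, and $\mathscr L$ is bounded.

Such a function is coercive. It is also strictly convex, since an analytic function that is affine on a segment is affine on the whole line.

We use two known results. The first is the gradient inequality of Łojasiewicz [11]: if $\theta$ is real analytic near $\bar x$, then there are $C>0$ and $\beta>1$ such that

$$|\theta(x)-\theta(\bar x)|\le C\|\nabla\theta(x)\|^\beta \tag{22}$$

for all $x$ near $\bar x$. The second is the following lemma.

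**Lemma 4** (Yu and Pu [16, Lemma 1]). *Suppose that, for each $k$, $f_{k+1}$ is at most the value (5) minus a number $\Delta_k\ge0$. Then $f_k\le f_0-\lambda\sum_{i<k}\Delta_i$ for all $k$.*

In [16] the numbers $\Delta_k$ are values of a forcing function, but the proof uses only their nonnegativity.

The next lemma will show that backtracking enforces a curvature condition under Assumption 1.

**Lemma 5.** *Under Assumption 1, there are $C,\ell_0>0$ with the following property. For every $x\in\mathscr L$ and every unit vector $v$, the function $\varphi(\tau)=f(x+\tau v)$ satisfies*

$$\varphi'(T\ell)-\varphi'(0)\le C\big(\varphi'(\ell)-\varphi'(0)\big),\qquad 0<\ell\le\ell_0.$$

**Proof.** Let $b_i=b_i(x,v)$ be the Taylor coefficients of $\varphi''$ at $0$. They are continuous in $(x,v)$, and by strict convexity they do not all vanish. By compactness there are an integer $I$ and $c>0$ such that $\sum_{i\le I}|b_i|\ge c$ for all $(x,v)$. Put

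$$S(\ell)=\sum_{i\le I}|b_i|\ell^{i+1}.$$

Then $S(\ell)\ge c\ell^{I+1}$ for $\ell\le1$. All norms on the polynomials of degree at most $I$ are equivalent. After rescaling $[0,\ell]$ to $[0,1]$, this gives a constant $c'>0$ such that

$$c'S(\ell)\le\int_0^\ell\Big|\sum_{i\le I}b_i\tau^i\Big|\,d\tau\le S(\ell).$$

Since $\varphi''\ge0$, the number $\varphi'(\ell)-\varphi'(0)=\int_0^\ell|\varphi''|$ differs from this integral by $O(\ell^{I+2})$, uniformly in $(x,v)$. For small $\ell$ it therefore lies between $c'S(\ell)/2$ and $2S(\ell)$. The lemma follows from $S(T\ell)\le T^{I+1}S(\ell)$. □

**Theorem 3.** *Let $n\le2$ and let Assumption 1 hold. Suppose that Algorithm model 1 uses (E), or uses (B) with $R_k$ between $f_k$ and the value (5). Then it either stops at the minimizer of $f$ or converges to it. In the latter case $g_k\to0$.*

**Proof.** Assume that the run is infinite. Write

$$\ell_k=\|s_k\|,\qquad v_k=s_k/\ell_k,\qquad y_k=g_{k+1}-g_k,\qquad t_k=-g_k^{\rm T}v_k>0.$$

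Let $D(x',x)=f(x')-f(x)-\nabla f(x)^{\rm T}(x'-x)$. By strict convexity and compactness, $D(x',x)\to0$ with $x,x'\in\mathscr L$ implies $\|x'-x\|\to0$.

In case (E), the values $f_k$ decrease and $D(x_k,x_{k+1})=f_k-f_{k+1}\to0$. In case (B), Lemma 4 gives $x_k\in\mathscr L$ and $\sum t_k\ell_k<\infty$. The nonnegative numbers

$$D(x_{k+1},x_k)=f_{k+1}-f_k+t_k\ell_k$$

then have bounded partial sums. In both cases $f_k$ converges, $\ell_k\to0$ and $y_k\to0$.

It is enough to prove $\liminf\|g_k\|=0$. Indeed, convexity then gives $f_k\to\min f$, and the minimizer is unique. Suppose instead that $\|g_k\|$ is bounded away from zero.

We claim that there is $c_4>0$ such that

$$v_k^{\rm T}y_k\ge c_4t_k\qquad\text{for all large }k. \tag{23}$$

In case (E), $v_k^{\rm T}y_k=t_k$. In case (B), Step 1 gives $t_k\ell_k\ge\alpha_k\min\{1,c_0\}\|g_k\|^2$, so $\alpha_k\to0$. For large $k$ the trial step $T\alpha_k$ has therefore been rejected. With $\varphi(\tau)=f(x_k+\tau v_k)$, convexity and $R_k\ge f_k$ give

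$$\varphi'(T\ell_k)\ge\frac{\varphi(T\ell_k)-\varphi(0)}{T\ell_k}>-\gamma t_k.$$

Hence $\varphi'(T\ell_k)-\varphi'(0)>(1-\gamma)t_k$, and (23) follows from Lemma 5.

Since $y_k\to0$, (23) implies $t_k\to0$. For $n=1$ this is already a contradiction, because $t_k=\|g_k\|$. Let $n=2$. A gradient step also has $t_k=\|g_k\|$, so all late steps are Newton steps, and $H_kv_k=-g_k/\|d_k\|$. If $\Lambda$ bounds $\|\nabla^2f\|$ on $\mathscr L$, then

$$\|H_kv_k\|^2\le\Lambda\,v_k^{\rm T}H_kv_k=\Lambda\,t_k\,\|H_kv_k\|/\|g_k\|.$$

Thus

$$\|H_kv_k\|=O(t_k). \tag{24}$$

Because $t_k>0$ and $t_k\to0$, infinitely many $k$ satisfy $t_{k+1}\le t_k$. Choose a subsequence of these indices along which $x_k$ converges to a point $\bar x$. Then also $x_{k+1}\to\bar x$, and $\nabla f(\bar x)\ne0$. Near $\bar x$ we can write

$$\nabla f=\|\nabla f\|(\cos\theta,\sin\theta)^{\rm T}$$

with an analytic function $\theta$. Put $e=(-\sin\theta,\cos\theta)^{\rm T}$. Differentiation gives

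$$\nabla\theta=\nabla^2f\,e/\|\nabla f\|.$$

For $k$ in the subsequence and $i\in\{k,k+1\}$, the unit vector $v_i$ has a component of size $O(t_i)$ along $g_i$. Since $n=2$, it follows that $v_i=\pm e(x_i)+O(t_i)$. By (24), $\|\nabla\theta(x_i)\|=O(t_i)$. Applying (22) at both points and using $t_{k+1}\le t_k$, we get

$$|\theta(x_{k+1})-\theta(x_k)|=O(t_k^\beta). \tag{25}$$

On the other hand, $e(x_k)^{\rm T}g_k=0$. So (23) and $y_k\to0$ give, for large $k$ in the subsequence,

$$\|g_{k+1}\|\,\big|\sin\big(\theta(x_{k+1})-\theta(x_k)\big)\big|=|e(x_k)^{\rm T}y_k|\ge v_k^{\rm T}y_k-O(t_k)\|y_k\|\ge\tfrac12c_4t_k.$$

The gradients are bounded, $\beta>1$ and $t_k\to0$, so this contradicts (25). □

## 5. Conclusions

Consider Newton's method safeguarded only by a sufficient descent test, with exact search, monotone Armijo backtracking, or the nonmonotone backtracking of Yu and Pu. By Corollary 1 and Theorem 3, it converges to the minimizer from every starting point, on every coercive convex polynomial in $n$ variables, if and only if $n\le2$. Thus the convergence theory of [16] extends to its Newton algorithm on convex analytic functions in the plane, and fails to extend in three variables.

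The starting points in Theorem 1 are special, and we do not know whether such a failure can occur on a set of positive measure for a convex polynomial. We also do not claim that degree 18 is minimal.
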